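# On Validity Queries and Constrained Inference in Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model fitted to valid examples may still produce invalid ones. Hanneke, Kalai, Kamath and Tzamos (2018) proposed to control this by querying a validity oracle. In this work, we determine the worst-case query complexity of their problem for finite model classes, up to a constant factor. For the upper bound, we show that one non-adaptive batch of queries suffices for every bounded monotone loss and every tolerated rate of invalid outputs. For the lower bound, we show that neither adaptivity nor a larger training set improves the rate. We also answer their open question on computation by giving an oracle-efficient algorithm for partial validity. Both algorithms parallel an idea from the theory of label constraints: constrained inference removes violation at a price set by the noise rate of the constraint, so only the violation that survives the correction has to be certified.

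## 1 Introduction

The outputs of a generative model are often subject to a requirement that can be checked but is hard to describe. For example, a generated program should compile, and a generated proof should convince a referee. When the model class is misspecified, the model that best fits the valid training examples may fail this requirement most of the time.

Hanneke et al. (2018) formalized the problem as follows. A learner has a class $Q$ of distributions, samples from a valid data distribution, and an oracle that says whether a given point is valid. It competes with the best model in $Q$ whose rate of invalid outputs is at most $\alpha$. Its output may have excess risk $\epsilon_1$, under a loss bounded by $M$, and invalid rate $\alpha+\epsilon_2$. They proved that proper learning can need exponentially many queries, while improper learning needs only polynomially many.

Two questions have remained. How many queries are actually needed? Rittler and Chaudhuri (2024) drew attention to the size of the known bound, but reduced it only under additional assumptions. Moreover, can the case $\alpha>0$, called *partial validity*, be solved efficiently with an optimization oracle? Hanneke et al. single this out as an important open question.

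We answer both. Our approach has a parallel in the analysis of constrained inference by Wang, He, Nguyen, Kumar and Roth (2023). In classification, they show that enforcing a known constraint at inference time corrects a model's violation, that the cost is governed by the constraint's noise rate, and that the correction adds no model complexity. A base model should therefore be judged by how it behaves after correction. In our problem the true constraint is unknown, so we construct a noisy substitute: a model may generate a point only where the queries were dense enough to have checked it.

Write $\gamma=\epsilon_1/M$. Our contributions are the following.

1. We give a learner that makes
$$O\!\left(\frac{\log|Q|}{\gamma(\epsilon_2+\alpha\gamma)}\right)$$
queries in a single batch (Theorem 3.5). The best previous bounds were $O(\gamma^{-2}\epsilon_2^{-1}\log|Q|)$ for $\alpha=0$ and $\tilde O(\gamma^{-3}\epsilon_2^{-3}\log^2|Q|)$ for $\alpha>0$. Both used adaptive queries, and the second required a convex loss.

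2. We prove a matching lower bound for all adaptive improper learners, for every $\alpha\le 1/4$ and class size at least $\gamma^{-4}$ (Theorem 4.1).

3. We solve partial validity in polynomial time, given an oracle that minimizes empirical risk under a budget on empirical violation (Theorem 5.3). For $\alpha=0$, we attain the optimal number of queries with the optimization oracle of Hanneke et al.

The appendix contains complete proofs.

## 2 Preliminaries

Let $\mathcal X$ be a countable set and $Q$ a finite class of distributions on $\mathcal X$, with $|Q|\ge2$. The learner receives i.i.d. samples from an unknown distribution $p$, which need not belong to $Q$. Logarithms are natural, and $0/0=0$.

**Loss function.** A loss is a nonincreasing function $L:[0,1]\to[0,M]$, such as the capped log-loss. The *risk* of $q$ is $R(q)=\mathbb E_{x\sim p}L(q(x))$. Its empirical version is denoted $\hat R(q)$.

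**Violation.** An unknown function $v:\mathcal X\to\{0,1\}$ equals $1$ on the invalid points. A *query* reveals $v(x)$ at a chosen $x$. The *violation* of $q$ is $V(q)=\sum_x q(x)v(x)$.

**Learning goal.** Fix $\alpha\in[0,1]$ and $\gamma,\epsilon_2,\delta\in(0,1)$, and let $\epsilon_1=\gamma M$. An instance $(p,v)$ is *admissible* if $V(p)=0$ and some $q\in Q$ has $V(q)\le\alpha$. Let $q^*$ minimize the risk among such $q$. A learner *succeeds* if it outputs a distribution $g$, possibly outside $Q$, with
$$R(g)\le R(q^*)+\epsilon_1\qquad\text{and}\qquad V(g)\le\alpha+\epsilon_2 .$$

**Constrained inference.** We extend $R$ and $V$ to sub-probability mass functions and allow these as outputs. This is harmless, because moving the missing mass to a training point increases neither quantity.

A *constraint* is a set $C\subseteq\mathcal X$. Following Wang et al. (2023), we call $p(\mathcal X\setminus C)$ its *noise rate*. The constrained model $q^C=q\,\mathbb 1_C$ satisfies
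$$R(q^C)\le R(q)+M\,p(\mathcal X\setminus C).\tag{1}$$
We do not renormalize $q^C$, since that would inflate its remaining violation.

## 3 Inference with a Learned Constraint

No small set of queries can estimate the violation of every model in $Q$, since the models may place their mass in disjoint regions. In this section, we show that such estimates are unnecessary. It is enough to have a statistic that lies between the violation of the constrained model and that of the base model. Throughout, let
$$\kappa=\frac{\gamma}{16},\qquad \ell=\log\frac{8|Q|}{\delta},\qquad \lambda=\frac{2\ell}{\epsilon_2+\alpha\kappa}.$$

### 3.1 A Constraint with a Small Noise Rate

We first choose where to query. A single mixture cannot dominate all models everywhere, but it can do so on most of the data.

**Lemma 3.1 (Reference mixture).** From $\lceil4\ell/\kappa\rceil$ samples and no queries, one can compute a mixture $\mu$ of $Q$, with positive weights, that has the following property. Let $z_q(x)=\kappa q(x)/\mu(x)$. With probability at least $1-\delta/8$,
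$$\mathbb E_{x\sim p}\min\{1,z_q(x)\}\le6\kappa\quad\text{for all }q\in Q.\tag{2}$$

**Definition 3.2 (Query batch and learned constraint).** Given $\mu$, draw the following independently:

- a $\mathrm{Poisson}(\lambda/\kappa)$ number of points from $\mu$, all of which are queried, with $N_x$ denoting the multiplicity of $x$;
- a sample $S'$ from $p$ of size $\mathrm{Poisson}(\ell/\kappa)$;
- a uniform variable $U_x\in[0,1]$ for each $x\in\mathcal X$.

For $q\in Q$, define
$$C_q=S'\cup\{x:\ U_x>\kappa+z_q(x)\ \text{ and }\ v(x)N_x=0\},$$
$$\hat V(q)=\frac1\lambda\sum_x v(x)N_x\log\bigl(1+z_q(x)\bigr).$$

Both objects use $v$ only at queried points. The constraint discards the points found to be invalid. It discards other points at random, more often where $q$ is large relative to the query density. The statistic $\hat V$ is a Poissonized form of the logarithmically smoothed importance-weighted estimator of Sakhi et al. (2024).

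**Lemma 3.3 (Noise rate).** If (2) holds, then with probability at least $1-\delta/8$, every $q\in Q$ satisfies $p(\mathcal X\setminus C_q)\le8\kappa$.

### 3.2 Violation after Constrained Inference

**Lemma 3.4 (Violation before and after correction).** With probability at least $1-\delta/4$, every $q\in Q$ satisfies
$$(1+\kappa)\,V(q^{C_q})-\frac\ell\lambda\ \le\ \hat V(q)\ \le\ V(q)+\frac\ell\lambda .$$

The right inequality keeps $q^*$ among the candidates. The left one certifies any candidate once it has been constrained, even if the base model is almost entirely invalid. Neither side has a square-root term, because the mass removed by the constraint pays for the fluctuation of the estimator.

### 3.3 Query Bound

The learner computes $\hat R$ on $\lceil8\ell/\gamma^2\rceil$ further samples, selects
$$\hat q\in\arg\min\{\hat R(q):\ q\in Q,\ \hat V(q)\le\alpha+\ell/\lambda\},\tag{3}$$
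and outputs $\hat q^{\,C_{\hat q}}$. It aborts if (3) is infeasible or if either Poisson size in Definition 3.2 exceeds three times its mean.

**Theorem 3.5 (Upper bound).** For every loss and every admissible instance, this learner succeeds with probability at least $1-\delta$. It uses $O(\gamma^{-2}\log(|Q|/\delta))$ samples and
$$O\!\left(\frac{\log(|Q|/\delta)}{\gamma(\epsilon_2+\alpha\gamma)}\right)$$
queries, all chosen before any answer is seen.

**Comparison with existing results.** The sample size matches that of Hanneke et al. (2018). Their partial-validity algorithm also truncates importance ratios against a mixture. That mixture is uniform over the surviving models, so it covers them only on average and must be rebuilt as models are eliminated. Lemma 3.1 covers every model at once, which removes the need for interaction. Lemma 3.4 then shows that partial validity is no more expensive than full validity.

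## 4 Limits of Adaptive Queries

We now show that the rate of Theorem 3.5 is optimal in all of its parameters at constant confidence.

**Theorem 4.1 (Lower bound).** There is an absolute constant $c>0$ for which the following holds. Let $\alpha\in[0,1/4]$, $\gamma,\epsilon_2\in(0,c]$, $K\ge\gamma^{-4}$ and $n\ge1$. Then there are a finite domain, a class with $|Q|\le K$ and a convex loss such that every learner using at most $n$ samples and at most
$$\frac{c\,\log K}{\gamma(\epsilon_2+\alpha\gamma)}$$
adaptive queries fails with probability greater than $1/4$ on some admissible instance.

*Proof sketch.* The domain has $k$ blocks, each divided into pairs of cells. In every pair, one hidden cell has an invalid rate that is higher by $\eta\asymp\epsilon_2+\alpha\gamma$. In one block, the pattern of better cells is a codeword that describes a model in $Q$. The patterns in the other blocks are uniformly random. The code is chosen so that the two cases look alike until order $\log K$ nats have been learned about the block. A query supplies $O(\eta^2/(\alpha+\eta))$ nats. A learner that has not located the block places about half of its useful mass on worse cells. For $k\asymp\eta/(\gamma(\alpha+\eta))$, it cannot discard enough mass to compensate without exceeding the allowed risk.

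**Scope of the bound.** Some condition on $K$ is needed, because a very small class can be tested one model at a time. The bound is a worst case over losses and domains, as is Theorem 3.5, and the hard domain and loss depend on $n$. A particular loss may admit fewer queries.

**Comparison with existing results.** The lower bounds of Hanneke et al. (2018) and Rittler and Chaudhuri (2024) concern proper learners. We know of no earlier bound of this kind for improper ones.

## 5 Regularization with Constrained Inference

The learner of Section 3 enumerates $Q$. In this section, we access $Q$ only through an optimization oracle. The oracle regularizes by empirical violation, and constrained inference repairs what the regularizer cannot see.

### 5.1 The Optimization Oracle

**Definition 5.1 (Budgeted oracle).** Given a training sample, finitely supported weights $w\ge0$ and a budget $\tau\ge0$, the oracle $\mathrm{Opt}(w,\tau)$ returns an element of
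$$\arg\min\Bigl\{\hat R(q):\ q\in Q,\ \sum_x w(x)q(x)\le\tau\Bigr\},$$
or reports infeasibility.

This is a constrained form of the empirical risk and violation minimizer of Wang et al. (2023). For $\tau=0$ it is exactly the oracle of Hanneke et al. (2018), which forbids all mass on given negative examples. That special case cannot handle partial validity.

**Proposition 5.2 (A zero budget is insufficient).** Let $M=1$ and $\alpha=\epsilon_1=\epsilon_2=0.1$, and let $N$ be even. Suppose a learner accesses $Q$ only through the zero-budget oracle, with arbitrary samples and arbitrary tie-breaking, and through the models it returns. To succeed with probability $3/4$ on all admissible instances with $|\mathcal X|=N$ and $|Q|=2$, it needs at least $N/16$ samples and queries in total, even for a convex loss.

### 5.2 An Oracle-Efficient Learner

Given models $q_1,\dots,q_t$, let $\sigma_t=\sum_{s\le t}q_s$ and $e_t=\max_{s\le t}q_s$, pointwise. We use two corrections of a model $q$:
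$$\text{soft: }\ \frac{q\,\sigma_t}{q+\sigma_t},\qquad\qquad\text{clipped: }\ \min\{q,e_t\}.$$
Each is sampled by drawing $x\sim q$ and keeping it with an explicit probability.

The algorithm has integer parameters $T,J,\lambda$, which are set in Appendix C. It draws one training sample and lets $q_1=\mathrm{Opt}(0,0)$. Round $t=1,\dots,T$ is as follows.

1. Draw and query $J$ independent batches of $\lambda t$ points from $\sigma_t/t$. If $x$ occurs $N_j(x)$ times in batch $j$, set $w_j(x)=v(x)N_j(x)/(\lambda\sigma_t(x))$.
2. Call $\mathrm{Opt}(w_j,\alpha+1/\lambda)$ for each $j$. Let $q_{t+1}$ be the returned model with the smallest empirical risk. Abort if none is returned.
3. Let $g$ be the correction of $q_{t+1}$. If $\hat R(g)\le\hat R(q_{t+1})+\epsilon_1/4$, output $g$ and stop.

For $\alpha=0$, steps 1 and 2 can be simplified. Query $\lambda$ points drawn from $q_t$ and let $q_{t+1}=\mathrm{Opt}(w,0)$, where $w$ is the indicator of all invalid points found so far.

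**Theorem 5.3 (Oracle-efficient partial validity).** On every admissible instance, the algorithm succeeds with probability at least $1-\delta$ in each of the following cases.

- **(a)** For any $\alpha$ and any convex loss, the soft correction uses $\tilde O(\gamma^{-2}\epsilon_2^{-1}\log|Q|)$ queries.
- **(b)** For any $\alpha$ and any loss, the clipped correction uses $\tilde O(\gamma^{-2}\epsilon_2^{-2}\log|Q|)$ queries.
- **(c)** For $\alpha=0$ and any loss, the simplified algorithm with the clipped correction uses $O(\gamma^{-1}\epsilon_2^{-1}\log(|Q|/\delta))$ queries.

Here $\tilde O$ hides factors polylogarithmic in $1/\gamma$ and $1/\delta$. Each case uses $\tilde O(\gamma^{-2}\log|Q|)$ samples and $\tilde O(1/\gamma)$ oracle calls. The running time is polynomial in $1/\gamma$, $1/\epsilon_2$ and $\log(|Q|/\delta)$, counting unit cost for calling the oracle, evaluating $L$, and sampling from or evaluating a returned model.

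**Why the loop stops.** If a model is expensive to correct, it covers data that the earlier models miss. Adding it to the query mixture therefore makes later corrections cheaper. Since the loss is bounded, this can happen only $\tilde O(1/\gamma)$ times.

**Comparison with existing results.** Parts (a) and (b) answer the question of Hanneke et al. (2018), and both use fewer queries than their inefficient algorithm. Part (c) keeps their loop of optimizing and collecting negative examples, and saves a factor $1/\gamma$ by analyzing all rounds with one supermartingale. It evaluates probabilities, where their algorithm needs only support membership.

## 6 Related Works

**Generation with validity feedback.** Rittler and Chaudhuri (2024) reduce the query cost when $p\in Q$ and the loss is the log-loss, or when the valid set lies in a known VC class. We make neither assumption. Hanneke et al. (2026) study Valiant's original model of learning with examples and membership queries. Kalavasis et al. (2026) give oracle-efficient algorithms for learning to sample uniformly from a concept in a known class. Their objectives differ from ours.

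**Inference with constraints.** Constrained inference goes back to Roth and Yih (2004), and its soft form is developed by Chang et al. (2012). We share with Wang et al. (2023) the accounting of its cost by a noise rate, and the combination with regularization. Their constraint is given, while ours is built from the query design.

**Importance weighting and coverage.** The soft correction has the form of the implicit exploration weights of Neu (2015). The usefulness of treating the two tails of such estimators separately is emphasized by Gabbianelli et al. (2024) and Sakhi et al. (2024). For known $p$, a mixture as in Lemma 3.1 follows from the optimality condition for log-optimal portfolios (Bell and Cover, 1980). The ratio in its proof has the form of the $L_1$-coverage objective of Amortila et al. (2024). The growing mixture of Section 5 resembles a policy cover (Agarwal et al., 2020). The code in our lower bound comes from a soft-covering argument in the style of Wyner (1975).

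## 7 Conclusion and Future Works

In the range of Theorem 4.1, the worst-case number of validity queries is
$$\Theta\!\left(\frac{\log|Q|}{\gamma(\epsilon_2+\alpha\gamma)}\right),$$
and one batch attains it. Partial validity is also solvable efficiently with a budgeted optimization oracle. Both algorithms certify a model only after it has been corrected.

For $\alpha>0$, our oracle-efficient query bounds exceed the optimum by at least a factor of order $1/\gamma$, and we do not know whether a gap is necessary. We have also treated only finite classes. Sharp rates for infinite classes, and for generation conditioned on a prompt, remain to be found.

# Appendix

## A Proofs from Section 3

Exponential moments of sums over $\mathcal X$ are computed on finite subsets. The resulting upper bounds extend to all of $\mathcal X$ by Fatou's lemma.

### A.1 Proof of Lemma 3.1

Let the samples be $x_1,\dots,x_n$, with $n=\lceil4\ell/\kappa\rceil$. Start with weights $\omega_1(q)=1$, and let $\mu_t$ be the mixture with weights proportional to $\omega_t$. Define
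$$\phi_t(q,x)=\frac{\kappa q(x)}{\mu_t(x)+\kappa q(x)},\qquad \omega_{t+1}(q)=\omega_t(q)\bigl(1+\phi_t(q,x_t)\bigr),\qquad \mu=\frac1n\sum_{t=1}^n\mu_t .$$
The $\omega_t$-average of $\phi_t(q,x)$ over $q$ is at most $\kappa$ for every $x$. The total weight therefore grows by a factor of at most $1+\kappa$ per step. For every $q$, this gives
$$\sum_t\log\bigl(1+\phi_t(q,x_t)\bigr)\le\log|Q|+\kappa n .$$

Let $\bar\phi_t(q)=\mathbb E_{x\sim p}\phi_t(q,x)$, which is determined by $x_1,\dots,x_{t-1}$. Since $1/(1+y)\le1-y/2$ on $[0,1]$, successive conditioning shows that
$$\mathbb E\prod_t\frac{e^{\bar\phi_t(q)/2}}{1+\phi_t(q,x_t)}\le1 .$$
By Markov's inequality and a union bound, with probability at least $1-|Q|e^{-\ell}=1-\delta/8$, all $q$ satisfy
$$\frac1n\sum_t\bar\phi_t(q)\le\frac{2(\ell+\log|Q|+\kappa n)}{n}\le3\kappa .$$
The function $y\mapsto\kappa q(x)/(y+\kappa q(x))$ is convex, so Jensen's inequality gives $\mathbb E_p[z_q/(1+z_q)]\le3\kappa$. Finally, $\min\{1,z\}\le2z/(1+z)$. ∎

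### A.2 Proof of Lemma 3.3

Fix $q$. Let $\nu=\ell/\kappa$ and $r_x=\min\{1,\kappa+z_q(x)\}$. Points in the support of $p$ are valid, so they are excluded from $C_q$ independently, with probabilities $r_xe^{-\nu p(x)}$. By (2),
$$\mathbb E\,e^{\nu p(\mathcal X\setminus C_q)}\le\prod_x\Bigl(1+r_x\bigl(1-e^{-\nu p(x)}\bigr)\Bigr)\le\exp\Bigl(\nu\sum_xp(x)r_x\Bigr)\le e^{7\kappa\nu}.$$
Thus $p(\mathcal X\setminus C_q)>8\kappa$ has probability at most $e^{-\kappa\nu}=e^{-\ell}$. A union bound over $Q$ completes the proof. ∎

### A.3 Proof of Lemma 3.4

Fix $\mu$ and $q$. The $N_x$ are independent Poisson variables with means $a_x=\lambda\mu(x)/\kappa$, and $a_xz_q(x)=\lambda q(x)$. We show that
$$\mathbb E\,e^{\lambda(\hat V(q)-V(q))}\le1,\qquad \mathbb E\,e^{\lambda((1+\kappa)V(q^{C_q})-\hat V(q))}\le1 .\tag{4}$$
The lemma then follows from Markov's inequality and a union bound over $2|Q|$ events.

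Both expectations factor over the invalid points, none of which lies in $S'$. Fix an invalid $x$ and write $a=a_x$ and $z=z_q(x)$. Its factor in the first expectation is $e^{-az}\,\mathbb E(1+z)^{N_x}=1$.

For the second, let $\theta=(1-\kappa-z)_+$ and $y=(1+\kappa)az$. The event $x\in C_q$ has probability $\theta e^{-a}$ and forces $N_x=0$. The factor is therefore
$$\mathbb E(1+z)^{-N_x}+\theta e^{-a}(e^y-1)=e^{-az/(1+z)}+\theta e^{-a}(e^y-1).$$
This is at most $1$ if $\theta=0$. Otherwise $z<1-\kappa$, so $y\le a$ and
$$\theta\le(1-\kappa)(1-z)\le\frac1{(1+\kappa)(1+z)} .$$
Using the concavity of $y\mapsto1-e^{-y}$, we obtain
$$\theta e^{-a}(e^y-1)\le\theta(1-e^{-y})\le1-e^{-\theta y}\le1-e^{-az/(1+z)} .$$
The factor is again at most $1$, which proves (4). ∎

### A.4 Proof of Theorem 3.5

A Poisson variable of mean $\nu$ exceeds $3\nu$ with probability at most $e^{-\nu}$. Both means in Definition 3.2 are at least $\ell$, so the size limits are exceeded with probability at most $\delta/4$. By Hoeffding's inequality, $|\hat R(q)-R(q)|\le\epsilon_1/4$ for all $q$, except with probability $\delta/4$. Together with Lemmas 3.1, 3.3 and 3.4, the total failure probability is at most $\delta$.

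Suppose that none of these failures occurs. By Lemma 3.4, $q^*$ is feasible in (3), so $R(\hat q)\le R(q^*)+\epsilon_1/2$. By (1) and Lemma 3.3, the constraint adds at most $8\kappa M=\epsilon_1/2$ to the risk. By Lemma 3.4 again,
$$(1+\kappa)\,V(\hat q^{\,C_{\hat q}})\le\alpha+\frac{2\ell}\lambda=(1+\kappa)\alpha+\epsilon_2 .$$
Hence the learner succeeds. It makes at most $3\lambda/\kappa$ queries and draws $O(\ell/\gamma^2)$ samples. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 4.1

Let $m$ be the query budget, and set
$$\eta=10^6(\epsilon_2+\alpha\gamma),\quad \alpha_0=(1-\gamma)\alpha,\quad k=\Bigl\lfloor\frac{\eta}{24\gamma(\alpha+\eta)}\Bigr\rfloor,\quad B=K^{1/16},\quad D=\lceil k\log B\rceil .$$
We take $c$ sufficiently small throughout. Then $\eta\le1/4$ and $\log B\ge1$. Since $\gamma(\alpha+\eta)/\eta\le10^{-6}+\gamma$, we also have
$$k\ge2\cdot10^4,\qquad k\ge\frac{\eta}{48\gamma(\alpha+\eta)},\qquad 3k\gamma\le\frac18,\qquad 3k\gamma\alpha\le\frac\eta8 .\tag{5}$$

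*Step 1. A code that imitates the uniform distribution.*

For $\theta\in[-1,1]^D$ and $h\in\{\pm1\}^D$, let $\rho_\theta(h)=\prod_j(1+\theta_jh_j)$. This is the density, relative to the uniform law, of the product law with mean $\theta$. Let $\mathrm{kl}(\theta)=\mathbb E_h[\rho_\theta\log\rho_\theta]$, with $h$ uniform. We claim that some multiset $H\subseteq\{\pm1\}^D$ of size $O(B^2D^2)$ satisfies
$$\frac1{|H|}\sum_{h\in H}\rho_\theta(h)\ge0.99-\frac{\mathrm{kl}(\theta)}{\log B}\qquad\text{for all }\theta.\tag{6}$$

The function $\min\{\rho_\theta(h),B\}$ is $D2^D$-Lipschitz in $\theta$ for the sup norm. A net of radius $1/(400D2^D)$ has $e^{O(D^2)}$ points. Draw the elements of $H$ independently and uniformly. By Hoeffding's inequality, $O(B^2D^2)$ draws ensure, with positive probability, that the $H$-average of this function is within $1/200$ of its expectation at every net point. It is then within $0.01$ at every $\theta$.

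The function $\psi(y)=y\log y-y+1$ is nonnegative and convex, with $\psi'(B)=\log B$. Hence $(y-B)_+\le\psi(y)/\log B$. Since $\mathbb E_h\rho_\theta=1$, it follows that $\mathbb E_h\min\{\rho_\theta,B\}\ge1-\mathrm{kl}(\theta)/\log B$. This proves (6).

*Step 2. The instances.*

Let $G$ be a large integer, fixed in Step 5. Let $N=DG$ and
$$\mathcal X=[k]\times[D]\times\{\pm1\}\times[G],\qquad L(t)=M(1-Nt)_+ .$$
The first coordinate of a point is its *block*. For $i\in[k]$ and $h\in H$, let $q_{i,h}$ be uniform on the $N$ points $(i,j,h_j,l)$. These models form $Q$. Since $k\le1/\gamma\le K^{1/4}$ and $K\ge c^{-4}$, we have
$$|Q|=O(k^3B^2\log^2B)=O(K^{7/8}\log^2K)\le K .$$

An instance is indexed by $s\in\{\pm1\}^{k\times D}$ and $\xi\in[0,1]^{\mathcal X}$. Call $x=(i,j,b,l)$ *bad* if $b\ne s_{ij}$, and set
$$v(x)=\mathbb 1\bigl\{\xi_x<\alpha_0+\eta\,\mathbb 1\{x\text{ is bad}\}\bigr\}.$$
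Let $p$ be uniform on $\{x:\xi_x>1/2\}$, and let $W$ be the size of this set. Since $\alpha_0+\eta\le1/2$, we have $V(p)=0$.

Draw $\xi$, independently of $s$, with density proportional to $W^n$. The joint density of $\xi$ and the sample $x_1,\dots,x_n$ is then proportional to $\prod_t\mathbb 1\{\xi_{x_t}>1/2\}$. Given the sample, the unsampled $\xi_x$ are therefore independent, uniform, and independent of $s$.

Under the law $P_0$, the matrix $s$ is uniform. Under $P_i$, its row $s_i$ is uniform on $H$, and the other rows are independent and uniform. The hard prior is $\frac1k\sum_{i=1}^kP_i$.

By averaging, it suffices to consider deterministic learners. We may assume that the learner draws all $n$ samples first and never queries a point it has already seen. Let $\mathcal T$ be its transcript and $g$ its output.

*Step 3. Bounding the information in the transcript.*

Given $s$ and the past, the answer to a query is Bernoulli with mean $\alpha_0$ or $\alpha_0+\eta$, depending on one entry of $s$. The likelihood of $\mathcal T$ therefore factors over the entries of $s$. Under $P_0$, the posterior of $s$ is a product law. Denote its means by $\theta_{ij}$ and its row means by $\theta_i$.

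The mutual information between $s$ and $\mathcal T$ under $P_0$ is $I=\sum_i\mathbb E_0\,\mathrm{kl}(\theta_i)$. The sample contributes nothing to it. Each answer contributes at most
$$\mathrm{KL}\bigl(\mathrm{Ber}(\alpha_0)\,\|\,\mathrm{Ber}(\alpha_0+\eta)\bigr)\le\frac{\eta^2}{(\alpha_0+\eta)(1-\alpha_0-\eta)}\le\frac{4\eta^2}{\alpha+\eta}.$$
By the chain rule and (5),
$$I/k\le192\,m\eta\gamma\le192\cdot10^6\,c\log K\le10^{-5}\log B .\tag{7}$$

*Step 4. Showing that the output has mass on bad points.*

Let $a(x)=\min\{g(x),1/N\}$. Write $A=\sum_xa(x)\le1$, and let $A_{\rm bad}$ be the same sum over bad points. Put
$$\Delta_{ij}=\sum_l\bigl(a(i,j,-1,l)-a(i,j,1,l)\bigr).$$
Then $2A_{\rm bad}-A=\sum_{ij}\Delta_{ij}s_{ij}$. Also $|\Delta_{ij}|\le1/D$ and $\sum|\Delta_{ij}|\le1$, so $\sum\Delta_{ij}^2\le1/D$. Posterior independence and the Cauchy–Schwarz inequality give
$$\mathbb E_0\bigl[(2A_{\rm bad}-A)^2\mid\mathcal T\bigr]\le\frac{1+\sum_{ij}\theta_{ij}^2}{D}.$$
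By Pinsker's inequality, $\mathbb E_0\sum\theta_{ij}^2\le2I$. With (5) and (7), this yields
$$P_0\bigl(A_{\rm bad}<A/2-1/16\bigr)\le\frac{64(1+2I)}{D}\le0.01 .$$

Let $F_i$ be the event that the bad points outside block $i$ have $a$-mass at least $A/2-1/8$. At most $16$ blocks have $a$-mass above $1/16$, so $\frac1k\sum_iP_0(F_i)\ge0.98$.

The event $F_i$ depends only on $\mathcal T$ and the rows of $s$ other than $i$. For these variables, the likelihood ratio of $P_i$ to $P_0$ is $|H|^{-1}\sum_{h\in H}\rho_{\theta_i}(h)$. By (6) and (7),
$$\frac1k\sum_iP_i(F_i)\ge0.99\cdot0.98-\frac{I}{k\log B}\ge0.9 .\tag{8}$$

*Step 5. Comparing risks and violations.*

Work under $P_i$ and condition on $(\mathcal T,s)$. Apart from at most $n+m$ seen points, the $\xi_x$ are independent and uniform. Recall that $a\le1/N$ and $A\le1$. As $G\to\infty$, Chebyshev's inequality gives
$$\frac WN=k+o(1),\qquad \sum_xa(x)\mathbb 1\{\xi_x>\tfrac12\}=\frac A2+o(1),\qquad \sum_xa(x)v(x)=\alpha_0A+\eta A_{\rm bad}+o(1).$$
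The errors tend to zero in probability, uniformly over learners and conditionings. Consequently,
$$1-\frac{R(g)}M=\frac A{2k}+o(1),\qquad V(g)\ge\alpha_0A+\eta A_{\rm bad}-o(1).$$

The same estimates apply with $q^\circ=q_{i,s_i}$ in place of $a$. They give $1-R(q^\circ)/M=1/(2k)+o(1)$ and $V(q^\circ)=\alpha_0+o(1)$. If $\alpha>0$ then $\alpha_0<\alpha$, and if $\alpha=0$ then $V(q^\circ)=0$ exactly.

We can therefore fix $G$, independently of the learner, so that the following three statements hold together with conditional probability at least $0.9$:

- $V(q^\circ)\le\alpha$, so the instance is admissible;
- if $R(g)\le R(q^\circ)+\gamma M$, then $A\ge1-3k\gamma$;
- $V(g)\ge\alpha_0A+\eta A_{\rm bad}-\eta/16$.

Suppose that these statements and $F_i$ hold, and that $g$ meets the risk requirement. Then $A\ge1-3k\gamma\ge7/8$ and $A_{\rm bad}\ge5/16$. By (5),
$$V(g)\ge\alpha-\alpha\gamma-3k\gamma\alpha+\frac\eta4\ge\alpha-\alpha\gamma+\frac\eta8>\alpha+\epsilon_2 .$$
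By (8), with probability at least $0.8$ under the prior, the instance is admissible and the learner fails. Some admissible instance therefore has failure probability greater than $1/4$. ∎

## C Proofs from Section 5

### C.1 Proof of Proposition 5.2

Let $\mathcal X=[N/2]\times\{\pm1\}$ and $L(t)=(1-Nt)_+$. Draw $s\in\{\pm1\}^{N/2}$ uniformly. The valid points are the points $(j,s_j)$, and $p$ is uniform on them. Let $u$ be uniform on $\mathcal X$, and let $Q=\{u,\ 0.8p+0.2u\}$. The second model has risk $0$ and violation $0.1$.

Both models have full support, and $u$ has zero loss at every point. The oracle may therefore return $u$ when $w=0$, and it reports infeasibility otherwise. Its answers reveal nothing about $s$.

For the output $g$, let $A_+$ and $A_-$ be the masses of $\min\{g,1/N\}$ on the valid and invalid points. After $b$ samples and queries, the unseen signs remain uniform, so $\mathbb E[A_+-A_-]\le b/N$.

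We have $R(g)=1-2A_+$ and $V(g)\ge A_-$. Success therefore implies $A_+-A_-\ge1/4$, while $A_+-A_-\ge-1/2$ always. Hence $b/N\ge\frac34\cdot\frac14-\frac14\cdot\frac12=\frac1{16}$. ∎

### C.2 Proof of Theorem 5.3

We need two lemmas. The first is a published result.

**Lemma C.1 (Feige, 2006).** If $Z$ is a finite sum of independent nonnegative random variables, each of mean at most $1$, then $\Pr[Z<\mathbb EZ+1]\ge1/13$.

**Lemma C.2 (Total cost of corrections).** Let $q_1,\dots,q_{T+1}$ be any models, and let $g_t$ be the correction of $q_{t+1}$ with respect to $q_1,\dots,q_t$. For every $x$, the sum
$$\sum_{t=1}^T\bigl[L(g_t(x))-L(q_{t+1}(x))\bigr]$$
is at most $M$ for the clipped correction. It is at most $M(3+\log(1+T))$ for the soft correction with a convex loss.

*Proof.* We suppress $x$. For the clipped correction, the $t$-th term equals $L(e_t)-L(e_{t+1})$, and the sum telescopes.

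For the soft correction, only finitely many values of $L$ occur. We may replace $L$ by its linear interpolant through these arguments, $0$ and $1$. Convexity and monotonicity then give
$$L(0)-L(y)=\sum_ic_i\min\{y/r_i,1\},\qquad c_i\ge0,\quad r_i\in(0,1],\quad \sum_ic_i\le M .$$
It suffices to fix $r>0$ and show that the terms $d_t=\min\{q_{t+1}/r,1\}-\min\{g_t/r,1\}$ sum to at most $3+\log(1+T)$. There are four kinds of index.

- If $\sigma_{t+1}\le2r$, then $d_t\le q_{t+1}/r$. These terms sum to at most $2$.
- At most one index has $\sigma_t\le2r<\sigma_{t+1}$. It contributes at most $1$.
- If $\sigma_t>2r$ and $q_{t+1}\ge2r$, then $g_t\ge r$ and $d_t=0$.
- Let $t_1<t_2<\cdots$ be the remaining indices, which have $\sigma_t>2r$ and $q_{t+1}<2r$. Put $y_0=2r$ and $y_i=y_{i-1}+q_{t_i+1}$, so that $y_i\le\sigma_{t_i+1}$. Since $g_t=(\sigma_t/\sigma_{t+1})\,q_{t+1}$, we have
$$d_{t_i}\le\frac{q_{t_i+1}}{\sigma_{t_i+1}}\le\frac{y_i-y_{i-1}}{y_i}\le\log\frac{y_i}{y_{i-1}} .$$
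These terms sum to at most $\log(1+T)$. ∎

We now set the parameters. In case (a), let $T$ be the least positive integer with $T\gamma/4\ge3+\log(1+T)$, so that $T=O(\gamma^{-1}\log(2/\gamma))$. In cases (b) and (c), let $T=\lceil4/\gamma\rceil$. Let $J=\lceil13\log(4T/\delta)\rceil$ and $\ell'=\log(4TJ|Q|/\delta)$. Take
$$\text{(a) }\lambda=\lceil2\ell'/\epsilon_2\rceil,\qquad\text{(b) }\lambda=\lceil8\ell'/\epsilon_2^2\rceil,\qquad\text{(c) }\lambda=\lceil\log(4|Q|/\delta)/\epsilon_2\rceil .$$
The training sample has size $n=\lceil C_0T\gamma^{-1}\log(|Q|/\delta)\rceil$, for a large absolute constant $C_0$.

Cases (a) and (b) make at most $J\lambda T^2$ queries, and case (c) makes at most $\lambda T$. There are at most $1+JT$ oracle calls. This gives the stated resource bounds, and it remains to prove success.

*Step 1. The algorithm stops.*

If all $T$ tests in step 3 failed, the empirical correction costs would sum to more than $T\gamma M/4$. This contradicts Lemma C.2, averaged over the training sample. So the algorithm produces an output unless it aborts.

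*Step 2. The model $q^*$ stays feasible.*

This is immediate in case (c). In cases (a) and (b), condition on the history before round $t$. For batch $j$, write $\hat V_j(q)=\sum_xw_j(x)q(x)$.

The quantity $\lambda t\,\hat V_j(q^*)$ is a sum of $\lambda t$ independent copies of $t\,v(x)q^*(x)/\sigma_t(x)$, with $x\sim\sigma_t/t$. Each copy is nonnegative and has mean at most $V(q^*)\le\alpha\le1$. By Lemma C.1, $\hat V_j(q^*)\le\alpha+1/\lambda$ with probability at least $1/13$.

Except with probability $T(12/13)^J\le\delta/4$, every round thus has a batch for which $q^*$ is feasible. Then the algorithm never aborts, and $\hat R(q_{t+1})\le\hat R(q^*)$ in every round.

*Step 3. Bounding the risk.*

By Hoeffding's inequality, $|\hat R(q)-R(q)|\le\epsilon_1/4$ for all $q\in Q$, except with probability $\delta/4$.

The cost $x\mapsto L(g_t(x))-L(q_{t+1}(x))$ takes values in $[0,M]$ and is determined by $(q_1,\dots,q_{t+1})$. There are at most $T|Q|^{T+1}$ such functions. By the multiplicative Chernoff bound, one whose mean exceeds $\epsilon_1/2$ has empirical mean at most $\epsilon_1/4$ with probability at most $e^{-n\gamma/16}$. By the choice of $n$, this happens for none of them, except with probability $\delta/4$.

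On these events and that of Step 2, the output satisfies
$$R(g)\le R(q_{t+1})+\epsilon_1/2\le R(q^*)+\epsilon_1 .$$

*Step 4. Bounding the violation in cases (a) and (b).*

Let $\beta=1$ in case (a) and $\beta=\epsilon_2/2$ in case (b). Define $q^{(\beta)}=q\sigma_t/(\sigma_t+\beta q)$. Condition on the history before round $t$, and let $Y=v(x)q(x)/\sigma_t(x)$ with $x\sim\sigma_t/t$. Since $e^{-y}\le1/(1+y)$ for $y\ge0$,
$$\mathbb E\,e^{-\beta Y}\le1-\mathbb E\frac{\beta Y}{1+\beta Y}=1-\frac{\beta V(q^{(\beta)})}{t}.$$
The quantity $\lambda\hat V_j(q)$ is a sum of $\lambda t$ independent copies of $Y$. Hence $\mathbb E\exp\bigl(\beta\lambda[V(q^{(\beta)})-\hat V_j(q)]\bigr)\le1$. Except with probability $TJ|Q|e^{-\ell'}=\delta/4$, all rounds, batches and models satisfy
$$V(q^{(\beta)})\le\hat V_j(q)+\frac{\ell'}{\beta\lambda}.$$
The model $q_{t+1}$ is feasible for some batch, so
$$V\bigl(q_{t+1}^{(\beta)}\bigr)\le\alpha+\frac1\lambda+\frac{\ell'}{\beta\lambda}.$$

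In case (a), $q_{t+1}^{(1)}$ is the output, and this bound is at most $\alpha+\epsilon_2$.

In case (b), the bound is at most $\alpha+\epsilon_2/2$. Moreover, $\min\{q,e_t\}\le\min\{q,\sigma_t\}\le(1+\beta)q^{(\beta)}$ pointwise. The output therefore has violation at most $V(q_{t+1}^{(\beta)})+\beta\le\alpha+\epsilon_2$.

*Step 5. Bounding the violation in case (c).*

For $q\in Q$, let $\pi_s(q)$ be the mass that $q_s$ gives to the invalid points in the support of $q$. A model that is feasible before round $s$ stays feasible with conditional probability $(1-\pi_s(q))^\lambda\le e^{-\lambda\pi_s(q)}$. Thus
$$Z_t(q)=\mathbb 1\{q\text{ is feasible after round }t\}\,\exp\Bigl(\lambda\sum_{s\le t}\pi_s(q)\Bigr),$$
held constant once the algorithm stops, is a nonnegative supermartingale with $Z_0(q)=1$.

By Ville's inequality and a union bound, $Z_t(q)\le4|Q|/\delta$ for all $t$ and $q$, except with probability $\delta/4$. The model $q_{t+1}$ is feasible after round $t$, so
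$$V\bigl(\min\{q_{t+1},e_t\}\bigr)\le\sum_{s\le t}\pi_s(q_{t+1})\le\frac{\log(4|Q|/\delta)}\lambda\le\epsilon_2 .$$

In each of the three cases, the failure probabilities sum to at most $\delta$. ∎
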